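# A SHORT PROOF OF THE STATISTICAL GUARANTEES FOR FIRST-ORDER EM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balakrishnan, Wainwright and Yu showed that three conditions on a ball around the true parameter force the first-order EM algorithm to converge geometrically, up to sampling error. Their proof imports a theorem on gradient ascent, and their verification of the conditions for mixture models occupies two appendices. We give a short, self-contained proof of their main theorem, in its population and finite-sample forms and with the sharp contraction factor. It uses one auxiliary point and the theorem of Pythagoras. We also verify the conditions for symmetric mixtures of two Gaussians and of two regressions. Both verifications follow from one identity, and both give larger balls than the original analysis.

*Key words and phrases.* EM algorithm, gradient ascent, local contraction, mixture models.

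## 1. Introduction

The EM algorithm of Dempster, Laird and Rubin [5] is a standard way to fit models with unobserved variables. Classical theory, notably that of Wu [13], describes its convergence to stationary points of the likelihood. Balakrishnan, Wainwright and Yu [1] asked when the iterates approach the true parameter. Their main theorem answers this question for the first-order form of EM, under gradient smoothness, strong concavity and smoothness conditions on a ball. It appears in [1] as Theorem 1 at the population level, and as Theorems 2 and 3 for finite samples.

The substance of that proof lies in a quoted result: a gradient step on a smooth, strongly concave function is a contraction. The textbook argument (Nesterov [10], Section 2.1) proves co-coercivity of the gradient, strengthens it by a quadratic shift, and expands a square. It assumes the hypotheses on all of $\mathbb R^d$, and Drori [6] showed that its starting inequality can fail on a convex subset. Co-coercivity on open convex sets was established by Pérez-Aros and Vilches [11], and more simply by Wachsmuth and Wachsmuth [12]. The shortest earlier route that we know uses the argument of Berger, Absil, Jungers and Nesterov ([2], Theorem 4.1). That argument combines four Taylor inequalities at two auxiliary points, applies the parallelogram law, and tunes the distance between the points.

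Most of the technical work in [1] goes into checking the conditions for particular models. Larger regions of convergence were later obtained for Gaussian mixtures [4, 7, 15] and for mixtures of regressions [8, 9], using tools such as Stein's lemma, adapted coordinates and derivative estimates for the EM operator.

This paper simplifies both parts of the analysis.

- **The main theorem.** We bound one tangent plane on one sphere. This takes two Taylor inequalities at one auxiliary point, where [2] and [12] take four at two. Each of the three hypotheses is thus invoked once per iteration; see [3] for such counts as a measure of simplicity. The proof needs no co-coercivity, second derivatives or limits, and it never leaves the ball. It is a refinement of the argument in [2]: our point is one of the two used there, and the new observation is that the other can be dropped.
- **The mixture models.** An exact formula for the error of one step gives the Gaussian mixture result in a few lines, on every ball of radius less than $\|\theta^*\|$ and at every signal-to-noise ratio. The scalar case of this formula gives the result for regressions, with radius $\|\theta^*\|/4$ in place of $\|\theta^*\|/32$. These arguments replace Lemmas 2, 3 and 7–11 of [1], together with its Appendices D and E.

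*Roadmap.* Section 2 fixes notation and describes the idea. Section 3 states the population theorem, corrects a misprint in its published rate, and gives the two corollaries. Section 4 states the finite-sample theorems. Section 5 contains the proofs, none of which relies on a result from the papers cited above.

## 2. Background and intuition

### 2.1. The first-order EM updates

Let $(Y,Z)$ have joint density $f_{\theta^*}$, from a family $\{f_\theta:\theta\in\Omega\}$ with $\Omega\subseteq\mathbb R^d$ convex. Only $Y$ is observed. The population $Q$-function is

$$Q(\theta'|\theta)=\mathbb E_{\theta^*}\Big[\mathbb E_{\theta}\big[\log f_{\theta'}(Y,Z)\mid Y\big]\Big].$$

Its sample version $Q_n$ replaces the outer expectation by an average over $n$ independent observations. As in [1], both functions are assumed differentiable in the first argument, and $\nabla$ refers to that argument. For a stepsize $\alpha>0$, the population and sample updates are

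$$\theta^{t+1}=\theta^t+\alpha\nabla Q(\theta^t|\theta^t)\qquad\text{and}\qquad\theta^{t+1}=\theta^t+\alpha\nabla Q_n(\theta^t|\theta^t).\tag{2.1}$$

We write $\|\cdot\|$ for the Euclidean norm, and $\mathbb B\subseteq\Omega$ for the closed ball of radius $r>0$ centered at $\theta^*$. Balls that are cut by the boundary of $\Omega$ are covered in Section 5.4.

The *oracle function* is $q(\theta)=Q(\theta|\theta^*)$. Since $q(\theta^*)-q(\theta)$ is a Kullback–Leibler divergence, $\theta^*$ maximizes $q$. Hence

$$\nabla q(\theta^*)=0.\tag{2.2}$$

### 2.2. Why a sphere helps

The error after a gradient step on $q$ is $\theta-\theta^*+\alpha\nabla q(\theta)$. This vector is the gradient of a function $h$ that has small curvature, so our task is to show that the tangent plane of $h$ at $\theta$ has small slope. The tangent plane at $\theta^*$ is horizontal. Since both planes approximate $h$, they differ at a point $z$ by at most a multiple of $\|z-\theta^*\|^2+\|z-\theta\|^2$. This sum is constant on the sphere with diameter $[\theta^*,\theta]$, and an affine function that is small on a sphere has small slope.

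## 3. Population-level analysis

### 3.1. The general guarantee

The hypotheses are those of [1].

**Condition 1** (Gradient smoothness). For all $\theta\in\mathbb B$,
$$\|\nabla Q(\theta|\theta)-\nabla q(\theta)\|\le\gamma\|\theta-\theta^*\|.$$

**Condition 2** ($\lambda$-strong concavity). For all $y,z\in\mathbb B$,
$$q(z)-q(y)-\langle\nabla q(y),z-y\rangle\le-\tfrac\lambda2\|z-y\|^2.$$

**Condition 3** ($\mu$-smoothness). For all $y,z\in\mathbb B$,
$$q(z)-q(y)-\langle\nabla q(y),z-y\rangle\ge-\tfrac\mu2\|z-y\|^2.$$

**Theorem 1.** *Let Conditions 1–3 hold with $0\le\gamma<\lambda\le\mu$, and set*

$$\alpha=\frac{2}{\mu+\lambda},\qquad\kappa=1-\frac{2\lambda-2\gamma}{\mu+\lambda}\in[0,1).$$

*Then*

$$\|\theta+\alpha\nabla Q(\theta|\theta)-\theta^*\|\le\kappa\|\theta-\theta^*\|\qquad\text{for all }\theta\in\mathbb B.\tag{3.1}$$

*Consequently, the population iterates started at any $\theta^0\in\mathbb B$ satisfy $\|\theta^t-\theta^*\|\le\kappa^t\|\theta^0-\theta^*\|$ for all $t\ge1$.*

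**Remarks.**

- Display (3.5) of [1] has $2\lambda-\gamma$ where we have $2\lambda-2\gamma$. This is a misprint. The proof in [1] yields the factor $\kappa$ above, and Theorems 2 and 3 of that paper are stated with it.
- For every $0<\gamma<\lambda\le\mu$, the factor $\kappa$ is attained, so the misprinted bound is false. Let $Z\sim\mathcal N(\theta,1/\lambda)$, and let $Y$ equal $Z$ plus independent centered Gaussian noise of variance $\gamma/(\lambda(\lambda-\gamma))$. Then $\mathbb E_\theta[Z\mid Y]=(\gamma/\lambda)\theta+(1-\gamma/\lambda)Y$, so that
$$\nabla Q(\theta'|\theta)=\gamma(\theta-\theta^*)-\lambda(\theta'-\theta^*).$$
Conditions 1–3 hold, and each step multiplies $\theta^t-\theta^*$ by exactly $\kappa$.

### 3.2. Consequences for two mixture models

In both models, $\Omega=\mathbb R^d$, the hidden variable $Z$ is a uniform random sign, and the noise variance $\sigma^2$ is known. Following [1], we multiply $Q$ by $\sigma^2$. The complete log-likelihood is quadratic in the parameter, and differentiation gives

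$$\nabla Q(\theta'|\theta)=M(\theta)-\theta',$$

with $M$ as displayed below. Thus Conditions 2 and 3 hold with $\lambda=\mu=1$, so that $\alpha=1$ and $\kappa=\gamma$. The population update is $\theta\mapsto M(\theta)$, which is also the standard EM update. By (2.2) we have $M(\theta^*)=\theta^*$, and Condition 1 becomes

$$\|M(\theta)-\theta^*\|\le\gamma\|\theta-\theta^*\|.$$

#### 3.2.1. Gaussian mixtures

Suppose that $Y\mid Z\sim\mathcal N(Z\theta^*,\sigma^2I)$. Then $\mathbb E_\theta[Z\mid Y]=\tanh(\langle\theta,Y\rangle/\sigma^2)$, and

$$M(\theta)=\mathbb E\big[Y\tanh(\langle\theta,Y\rangle/\sigma^2)\big].$$

**Corollary 1** (Gaussian mixtures). *For every $\sigma>0$ and $0<r<\|\theta^*\|$, Theorem 1 applies with*

$$\kappa=\gamma=\exp\Big(-\frac{\|\theta^*\|^2-r^2}{2\sigma^2}\Big).$$

**Remarks.**

- Taking $r=\|\theta^*\|/4$ and $\|\theta^*\|/\sigma\ge\eta$ gives $\kappa\le e^{-15\eta^2/32}$. This is Corollary 1 of [1], without the requirement that $\eta$ be large.
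- The range of $r$ cannot be extended, since $M(0)=0$. The full basin of attraction is known to be a half-space [4, 15], so the contribution here is the short proof.

#### 3.2.2. Mixtures of regressions

Let $X\sim\mathcal N(0,I)$ be an observed covariate, independent of $Z$, and suppose that $Y\mid(X,Z)\sim\mathcal N(Z\langle X,\theta^*\rangle,\sigma^2)$. In this case,

$$M(\theta)=\mathbb E\big[XY\tanh(Y\langle X,\theta\rangle/\sigma^2)\big].$$

**Corollary 2** (Mixtures of regressions). *If $\|\theta^*\|/\sigma\ge14$, then Theorem 1 applies with $r=\|\theta^*\|/4$ and $\kappa=\gamma=1/2$.*

**Remark.** Corollary 2 of [1] has the same rate, with radius $\|\theta^*\|/32$ and an unspecified signal-to-noise threshold. Our bound (5.7) also recovers the contraction of Klusowski, Yang and Brinda [8], which holds when $\|\theta\|\ge20\sigma$, $\|\theta^*\|\ge40\sigma$ and the angle between these vectors has cosine at least $0.85$.

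## 4. Sample-based analysis

### 4.1. Updates using the full sample

Let $\varepsilon^{\rm unif}_Q(n,\delta)$ be a number such that, with probability at least $1-\delta$,

$$\sup_{\theta\in\mathbb B}\|\nabla Q_n(\theta|\theta)-\nabla Q(\theta|\theta)\|\le\varepsilon^{\rm unif}_Q(n,\delta).\tag{4.1}$$

**Theorem 2.** *In the setting of Theorem 1, suppose that $\varepsilon:=\varepsilon_Q^{\rm unif}(n,\delta)\le(\lambda-\gamma)r$. With probability at least $1-\delta$, the sample iterates satisfy*

$$\|\theta^t-\theta^*\|\le\kappa^t\|\theta^0-\theta^*\|+\frac{\varepsilon}{\lambda-\gamma}\tag{4.2}$$

*for all $\theta^0\in\mathbb B$ and all $t\ge1$.*

### 4.2. Updates with sample-splitting

Now run $T$ steps, each on its own batch of $\lfloor n/T\rfloor$ observations. Let $\varepsilon_Q(n,\delta)$ be a number such that, for each fixed $\theta\in\mathbb B$,

$$\mathbb P\big[\|\nabla Q_n(\theta|\theta)-\nabla Q(\theta|\theta)\|>\varepsilon_Q(n,\delta)\big]\le\delta.\tag{4.3}$$

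This is the definition used in the proofs of [1], whose display (4.8) misprints $\delta$ as $1-\delta$.

**Theorem 3.** *In the setting of Theorem 1, suppose that $\varepsilon:=\varepsilon_Q(\lfloor n/T\rfloor,\delta/T)\le(\lambda-\gamma)r$. For each $\theta^0\in\mathbb B$, with probability at least $1-\delta$, the sample-splitting iterates satisfy (4.2) for $t=1,\dots,T$.*

## 5. Proofs

### 5.1. Proof of Theorem 1

Translate so that $\theta^*=0$, and put

$$h(z)=\tfrac12\|z\|^2+\alpha\big(q(z)-q(0)\big),\qquad\rho=1-\alpha\lambda=\alpha\mu-1.$$

Let $\ell_y(z)=h(y)+\langle\nabla h(y),z-y\rangle$ be the tangent plane of $h$ at $y$. Conditions 2 and 3 say exactly that

$$|h(z)-\ell_y(z)|\le\tfrac\rho2\|z-y\|^2\qquad\text{for all }y,z\in\mathbb B,\tag{5.1}$$

and (2.2) says that $\ell_0\equiv0$.

Fix $\theta\in\mathbb B$, and let $z$ lie on the sphere with diameter $[0,\theta]$. By Pythagoras, $\|z\|^2+\|z-\theta\|^2=\|\theta\|^2$. In particular $z\in\mathbb B$, and

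$$|\ell_\theta(z)|\le|h(z)|+|h(z)-\ell_\theta(z)|\le\tfrac\rho2\big(\|z\|^2+\|z-\theta\|^2\big)=\tfrac\rho2\|\theta\|^2.\tag{5.2}$$

Choose $z$ by moving from the center of the sphere along $\nabla h(\theta)$ if $\ell_\theta(\theta/2)\ge0$, and along $-\nabla h(\theta)$ otherwise. The radius is $\|\theta\|/2$, so $|\ell_\theta(z)|\ge\frac12\|\theta\|\,\|\nabla h(\theta)\|$. Hence $\|\nabla h(\theta)\|\le\rho\|\theta\|$. (This bound is trivial if $\nabla h(\theta)=0$, which includes the case $\theta=0$.)

Since $\nabla h(\theta)=\theta+\alpha\nabla q(\theta)$, Condition 1 gives

$$\|\theta+\alpha\nabla Q(\theta|\theta)\|\le(\rho+\alpha\gamma)\|\theta\|=\kappa\|\theta\|.$$

This is (3.1). The update therefore maps $\mathbb B$ into itself, and the bound can be iterated. ∎

### 5.2. Proof of Theorems 2 and 3

We follow the perturbation argument of [1]. Call step $t$ *bad* if $\theta^t\in\mathbb B$ and the sample gradient used at that step is more than $\varepsilon$ away from $\nabla Q(\theta^t|\theta^t)$.

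With probability at least $1-\delta$, no step is bad. For Theorem 2, this follows from (4.1), simultaneously for all starting points. For Theorem 3, the batch used at step $t$ is independent of $\theta^t$. By (4.3), each of the $T$ steps is therefore bad with probability at most $\delta/T$, and a union bound applies.

If $\theta^t\in\mathbb B$ and step $t$ is not bad, then (3.1) and the identity $\alpha=(1-\kappa)/(\lambda-\gamma)$ give

$$\|\theta^{t+1}-\theta^*\|\le\kappa\|\theta^t-\theta^*\|+(1-\kappa)\frac{\varepsilon}{\lambda-\gamma}.$$

The right-hand side is a convex combination of two numbers that are at most $r$, so $\theta^{t+1}\in\mathbb B$. Induction on $t$ yields (4.2). ∎

### 5.3. Proofs of the corollaries

After dividing $Y$, $\theta$ and $\theta^*$ by $\sigma$, we may assume that $\sigma=1$. Write $\Delta=\theta-\theta^*$.

#### 5.3.1. Proof of Corollary 1

Let $W\sim\mathcal N(0,I)$. The law of $Y$ has density $e^{-\|\theta^*\|^2/2}\cosh\langle\theta^*,\cdot\rangle$ with respect to the law of $W$. Wu and Zhou [14] also use this change of measure, along with hyperbolic addition formulas. We apply it directly to the difference $M(\theta)-M(\theta^*)$. Since $(\tanh a-\tanh b)\cosh b=\sinh(a-b)/\cosh a$, we obtain

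$$M(\theta)-\theta^*=e^{-\|\theta^*\|^2/2}\;\mathbb E\left[W\,\frac{\sinh\langle\Delta,W\rangle}{\cosh\langle\theta,W\rangle}\right].\tag{5.3}$$

Take any vector $u$ with $\|u\|=\|\Delta\|$. The variables $A=|\langle u,W\rangle|$ and $B=|\langle\Delta,W\rangle|$ have the same law, and convexity gives $(A-B)\sinh B\le\cosh A-\cosh B$. Taking expectations proves the following case of the classical rearrangement inequality:

$$\mathbb E[A\sinh B]\le\mathbb E[B\sinh B]=\|\Delta\|^2e^{\|\Delta\|^2/2}.$$

The equality uses $\mathbb E[G\sinh(sG)]=se^{s^2/2}$ for $G\sim\mathcal N(0,1)$. Now take the inner product of (5.3) with $u$, use $\cosh\ge1$, and maximize over $u$. For all $\theta$ and $\theta^*$, this gives

$$\|M(\theta)-\theta^*\|\le e^{-(\|\theta^*\|^2-\|\Delta\|^2)/2}\,\|\Delta\|.\tag{5.4}$$

Restricting to $\|\Delta\|\le r$ proves the corollary. ∎

#### 5.3.2. Proof of Corollary 2

Let $m(a,b)$ be the value of the one-dimensional Gaussian mixture operator at $a$, when the true parameter is $b$. Conditioning on $X$, as in [9], gives

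$$M(\theta)-\theta^*=\mathbb E\big[X\,(m(a,b)-b)\big],\qquad a=\langle X,\theta\rangle,\quad b=\langle X,\theta^*\rangle.\tag{5.5}$$

*A scalar bound.* We claim that, for all real $a$ and $b$,

$$|m(a,b)-b|\le k\,|a-b|,\qquad\text{where }k=e^{-a^2/2}+e^{-b^2/2}+2\cdot\mathbf 1\{ab\le0\}.\tag{5.6}$$

For $a,b>0$, this bound is due to Daskalakis, Tzamos and Zampetakis ([4], Theorem 1); we derive it from (5.3) and (5.4). The function $m$ is odd in $a$ and even in $b$, so we may assume that $a\ge0$.

- If $b\ge a$, apply (5.4) and note that $b^2-(b-a)^2\ge a^2$.
- If $0\le b\le a$, the ratio in (5.3) has absolute value at most $|\tanh((a-b)W)|\le(a-b)|W|$. Hence $|m(a,b)-b|\le e^{-b^2/2}(a-b)$.
- If $b<0$, then $|m(a,b)-b|\le\big|m(a,|b|)-|b|\big|+2|b|$. Apply the first two cases, and note that $\big|a-|b|\big|$ and $|b|$ are both at most $|a-b|$.

*Averaging over $X$.* Let $\theta\neq0$, let $\varphi$ be the angle between $\theta$ and $\theta^*$, and let $u$ be a unit vector. We bound the contribution of each term of $k$ to $\mathbb E[k\langle u,X\rangle^2]$.

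Multiplying the density of $X$ by $e^{-a^2/2}$ gives $(1+\|\theta\|^2)^{-1/2}$ times the density of $\mathcal N(0,(I+\theta\theta^T)^{-1})$. The first term therefore contributes at most $1/\|\theta\|$. Likewise, the second contributes at most $1/\|\theta^*\|$.

For the third term we use polar coordinates, as in the noiseless analysis of [16]. The event $E=\{ab\le0\}$ has probability $\varphi/\pi$. It depends only on the direction of the projection of $X$ onto a plane containing $\theta$ and $\theta^*$. The squared length of this projection has mean $2$ and is independent of $E$. The remaining coordinates are standard normal and independent of the projection. Hence $\mathbb E[\mathbf 1_E\langle u,X\rangle^2]\le2\varphi/\pi$. (When $d=1$, this is immediate.)

Adding the three contributions gives $\mathbb E[k\langle u,X\rangle^2]\le\Gamma$ for every unit vector $u$, where $\Gamma=1/\|\theta\|+1/\|\theta^*\|+4\varphi/\pi$. By (5.5), (5.6) and the Cauchy–Schwarz inequality,

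$$\langle u,M(\theta)-\theta^*\rangle\le\mathbb E\big[k\,|\langle u,X\rangle|\,|\langle\Delta,X\rangle|\big]\le\Gamma\|\Delta\|.$$

Maximizing over $u$, we conclude that

$$\|M(\theta)-\theta^*\|\le\Big(\frac1{\|\theta\|}+\frac1{\|\theta^*\|}+\frac{4\varphi}{\pi}\Big)\|\Delta\|.\tag{5.7}$$

Finally, suppose that $\|\theta^*\|\ge14$ and $\|\Delta\|\le\|\theta^*\|/4$. Then $\|\theta\|\ge21/2$, and $\varphi$ is acute with $\sin\varphi\le1/4<\sin(\pi/12)$. The factor in (5.7) is therefore at most $\frac2{21}+\frac1{14}+\frac13=\frac12$. ∎

### 5.4. Extension to projected updates

This subsection is not needed for the results above. It covers the constrained variant mentioned in [1]. Suppose that $\Omega$ is closed and convex with nonempty interior, that Conditions 1–3 hold only on $K=\mathbb B\cap\Omega$, and that each update is followed by the Euclidean projection $\Pi$ onto $\Omega$.

The argument of Section 5.1, applied to $\ell_x-\ell_y$, gives $\|\nabla h(x)-\nabla h(y)\|\le\rho\|x-y\|$ whenever the sphere with diameter $[x,y]$ lies in $K$. Subdividing segments, as in [12], extends this bound to the interior of $K$.

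Let $g$ be the continuous extension of $\nabla h$ from the interior to $K$. By continuity, (5.1) also holds with $g(y)$ in place of $\nabla h(y)$. Thus $|\langle g(y)-\nabla h(y),z-y\rangle|\le\rho\|z-y\|^2$ for all $y,z\in K$. Letting $z\to y$ along segments shows that $g=\nabla h$, so $\nabla h$ is $\rho$-Lipschitz on $K$.

Since $\theta^*$ maximizes $q$ over $\Omega$, we have $\theta^*=\Pi(\theta^*+\alpha\nabla q(\theta^*))$. The projection is nonexpansive, so

$$\big\|\Pi\big(\theta+\alpha\nabla Q(\theta|\theta)\big)-\theta^*\big\|\le\|\nabla h(\theta)-\nabla h(\theta^*)\|+\alpha\gamma\|\theta-\theta^*\|\le\kappa\|\theta-\theta^*\|.$$

Theorems 1–3 now follow as before, with $K$ in place of $\mathbb B$.

## 6. Discussion

The main theorem of [1] reduces to the estimate (5.2), and its two population results for mixtures reduce to the identity (5.3). The first reduction is a modest gain over [2], since it halves an argument that was already short. The second removes the Taylor expansions, truncation events and conditional covariance bounds of the original verification.

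We have not revisited the remaining parts of [1]: the missing-covariate example, the general theorems on standard and stochastic EM, and the model-specific bounds on $\varepsilon_Q$ and $\varepsilon_Q^{\rm unif}$. The uniform bound there rests on symmetrization and contraction inequalities, and it would be useful to have an equally elementary proof of it.

## References

[1] Balakrishnan, S., Wainwright, M. J. and Yu, B. (2017). Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Ann. Statist.* **45** 77–120, with supplement.

[2] Berger, G. O., Absil, P.-A., Jungers, R. M. and Nesterov, Y. (2020). On the quality of first-order approximation of functions with Hölder continuous gradient. *J. Optim. Theory Appl.* **185** 17–33.

[3] Berg Thomsen, D., Upadhyaya, M., Goujaud, B., Dieuleveut, A. and Taylor, A. (2026). Finding simple proofs for first-order optimization. arXiv:2607.08753.

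[4] Daskalakis, C., Tzamos, C. and Zampetakis, M. (2017). Ten steps of EM suffice for mixtures of two Gaussians. In *Conference on Learning Theory*. arXiv:1609.00368.

[5] Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. R. Stat. Soc. Ser. B* **39** 1–38.

[6] Drori, Y. (2020). On the properties of convex functions over open sets. *J. Convex Anal.* **27** 1303–1314.

[7] Klusowski, J. M. and Brinda, W. D. (2016). Statistical guarantees for estimating the centers of a two-component Gaussian mixture by EM. arXiv:1608.02280.

[8] Klusowski, J. M., Yang, D. and Brinda, W. D. (2019). Estimating the coefficients of a mixture of two linear regressions by expectation maximization. *IEEE Trans. Inform. Theory* **65**. arXiv:1704.08231.

[9] Kwon, J., Qian, W., Caramanis, C., Chen, Y. and Davis, D. (2019). Global convergence of the EM algorithm for mixtures of two component linear regression. In *Conference on Learning Theory*. arXiv:1810.05752.

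[10] Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer Academic, Boston.

[11] Pérez-Aros, P. and Vilches, E. (2021). An enhanced Baillon–Haddad theorem for convex functions defined on convex sets. *Appl. Math. Optim.* **83** 2241–2252.

[12] Wachsmuth, D. and Wachsmuth, G. (2022). A simple proof of the Baillon–Haddad theorem on open subsets of Hilbert spaces. arXiv:2204.00282.

[13] Wu, C.-F. J. (1983). On the convergence properties of the EM algorithm. *Ann. Statist.* **11** 95–103.

[14] Wu, Y. and Zhou, H. H. (2019). Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations. arXiv:1908.10935.

[15] Xu, J., Hsu, D. and Maleki, A. (2016). Global analysis of expectation maximization for mixtures of two Gaussians. In *Advances in Neural Information Processing Systems*. arXiv:1608.07630.

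[16] Yi, X., Caramanis, C. and Sanghavi, S. (2014). Alternating minimization for mixed linear regression. In *International Conference on Machine Learning*.
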